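\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage{times}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\diam}{\operatorname{diam}}

\title{\bf Polylogarithmic Mixing of the Global Curveball Chain for Non-Degenerate Half-Regular Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
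The $k$-Curveball chain samples $m\times n$ binary matrices with given row and column sums by resampling $k$ random disjoint pairs of rows in every step. We show that its mixing time is $m/k$, up to a factor polylogarithmic in $mn$, if all row sums are equal and the column densities $p_l$ satisfy $\sum_l p_l(1-p_l)\ge 1/2$. The second condition holds, for example, for non-zero matrices in which no column is more than half full, and it cannot simply be dropped. The matrices may be sparse or dense, and the column sums may be highly irregular. For these marginals, polylogarithmically many global trades therefore suffice from any starting matrix, which gives an almost uniform sampler with nearly linear work and polylogarithmic parallel time. As part of the proof, we show that the Bethe approximation counts such matrices up to a quasi-polynomial factor.
\end{abstract}

\section{Introduction}
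A uniformly random binary matrix with given row and column sums (marginals) is a standard null model in ecology, psychometrics and network analysis. In practice, such matrices are often generated with the Curveball algorithm \cite{Verhelst,Strona14}. View every row as the set of columns in which it has a one. A \emph{trade} on two rows leaves their common elements in place and redistributes the other elements uniformly at random, keeping the sizes of the two rows fixed. For example, a trade on
$$
\begin{pmatrix} 1&1&1&0&0\\ 1&0&0&1&1\end{pmatrix}
$$
gives two of the last four columns to the first row, and the other two to the second row.

Trades on disjoint pairs of rows can be carried out at the same time. A step of the \emph{$k$-Curveball chain} of Carstens and Kleer \cite{CK} chooses $k$ disjoint pairs among the $m$ rows uniformly at random and makes a trade on each of them. The case $k=1$ is the Curveball chain, and $k=\lfloor m/2\rfloor$ is the \emph{Global Curveball chain} \cite{CBS}. Implementations use very few steps: the default in \cite{Fireball} is ten global steps, also for matrices with thousands of rows. In contrast, the best bound that we know of in the literature, for a dense $n\times n$ matrix with regular marginals, is of order $n^4$. Carstens and Kleer showed that $k$ parallel trades improve the relaxation time by a factor between $1$ and $k$, and they asked for classes of marginals on which more can be said.

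We determine the mixing time of all these chains, up to polylogarithmic factors, when the marginals are \emph{half-regular}, meaning that all row sums are equal, and non-degenerate in the following sense. Let $c_1,\dots,c_n$ be the column sums, and put
$$
p_l=\frac{c_l}{m},\qquad v=\sum_{l=1}^n p_l(1-p_l).
$$
Then $2v$ is the expected Hamming distance between two independently chosen rows. We call the marginals \emph{non-degenerate} if $v\ge 1/2$. Any other positive constant would do as well. If the common row sum is $r\ge1$ and $c_l\le m/2$ for all $l$, then $v\ge r/2$, so such marginals are non-degenerate.

\begin{theorem}[Mixing time]\label{thm:main}
There is an absolute constant $C$ with the following property. Consider feasible half-regular marginals with $v>0$, and let $1\le k\le m/2$ and $0<\epsilon<1/2$. Then the mixing time of the $k$-Curveball chain satisfies
$$
\Big(\frac{m-1}{k}-1\Big)\ln\frac1{2\epsilon}\ \le\ \tau_k(\epsilon)\ \le\ \frac mk\left[\Big(1+\frac1v\Big)\ln\frac{mn}{\epsilon}\right]^{C}.
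$$
\end{theorem}

\noindent For non-degenerate half-regular marginals, the Curveball chain therefore needs $m$ trades up to polylogarithmic factors, and the Global Curveball chain needs polylogarithmically many steps. Up to such factors, parallelism gives the full speed-up $k$. Example~\ref{ex:small} shows that a polynomial dependence on $1/v$ is necessary.

\begin{corollary}[Parallel sampling]\label{cor:sampler}
Consider feasible marginals with $v\ge1/2$ in which any two row sums differ by at most one, and let $N$ be the number of ones. A matrix with these marginals can be sampled within variation distance $\epsilon$ of uniform, with work $(N+m+n)\log^{O(1)}(mn/\epsilon)$ and in parallel time $\log^{O(1)}(mn/\epsilon)$.
\end{corollary}

Theorem~\ref{thm:main} does not follow from a bound on the spectral gap, since the usual passage to the mixing time loses the logarithm of the number of matrices, which can be of order $mn$. We work with relative entropy instead. We halve the set of rows repeatedly at random, and reveal the column sums of the blocks level by level. The main step shows that each level carries essentially no more relative entropy than the next one. The reason is that two crossing bisections of a block are nearly independent. This can be checked for a single column, and a counting estimate transfers it to whole matrices with only a polylogarithmic additive error. A spectral gap bound then converts this error into a multiple of the entropy that one global step removes.

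\subsection{Related work}
Kannan, Tetali and Vempala \cite{KTV} conjectured that the switch chain is rapidly mixing for all marginals. Mikl\'os, Erd\H{o}s and Soukup \cite{MES} proved this in the half-regular case, and the comparison in \cite{CK} carries their result over to the Curveball chains. Fu, Qin and Wang \cite{FQW} recently proved the conjecture. They show that the Curveball chain has spectral gap at least $\binom m2^{-1}$ for all marginals, which is tight in the worst case. This gives mixing after $O(m^2\log|\Omega|)$ steps on a state space $\Omega$, and is the source of the bound $n^4$ above. Section~\ref{sec:gap} builds on their approach, namely Caputo's reduction to three rows \cite{Caputo} and a decomposition by eigenspaces of Johnson graphs. We need a gap that is larger by a factor of almost $m$, and obtain it by showing that, for equal row sums, their three-row inequality has uniform slack in all but one case.

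The nearly linear bounds that we know of concern sparse instances. Tikhomirov and Youssef found the relaxation time of the switch chain on $d$-regular bipartite graphs for $d$ up to a small power of $n$ \cite{TY1}, and its mixing time for fixed $d$ \cite{TY2}. Robertson \cite{Robertson} treats the switch chain on simple graphs of small maximum degree. There are also linear-time samplers based on rejection \cite{AGW}, which for regular graphs now reach degree $O(\sqrt n)$ \cite{RW}. Global trades were studied experimentally in \cite{CHM,Fireball}. We are not aware of an earlier sampler with polylogarithmic parallel time for regular bipartite graphs of all degrees.

The lower bound in our counting estimate is due to Gurvits \cite{Gurvits}; see also \cite{BLP}. For the upper bound we reveal the rows in random order, as in Radhakrishnan's proof of Bregman's theorem \cite{Rad} and the analysis of the Bethe permanent by Anari and Rezaei \cite{AR}. We also use a quantitative form of H\'ajek's covariance approximation for rejective sampling \cite{Hajek}. Tensorization of entropy inequalities is standard, see, e.g., \cite{CP}. Removing an additive error by means of a spectral gap is an idea that goes back to Rothaus \cite{Rothaus}.

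\section{General framework}\label{sec:framework}
Let $\Omega\neq\emptyset$ be the set of $m\times n$ binary matrices with all row sums equal to $r$, where $0<r<n$, and with column sums $c$. Let $\mu$ be the uniform distribution on $\Omega$. We write $X_i$ for the $i$-th row of $X$, viewed as a vector or as a set, and $X_I$ for the submatrix formed by a set $I$ of rows. The average of the rows in $I$ is $p_I$. With $v(x)=\sum_l x_l(1-x_l)$ we have
\begin{equation}\label{eq:v}
v(p_I)=\frac1{2|I|^2}\sum_{i,j\in I}|X_i\triangle X_j|.
\end{equation}

Throughout, $L$ is a parameter with $L\ge C_0\ln(mn)$, where $C_0$ is a sufficiently large absolute constant. We write $\poly(L)$ for a quantity bounded by $L^{C}$, with $C$ an absolute constant that does not grow when $C_0$ is increased. All other implicit constants are absolute as well. Our statements will also be applied to submatrices $X_I$, with the same $L$.

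\subsection{Markov chain definitions}
For a partition $\cP$ of the rows, let $Y_\cP$ be the list of the column sums of its blocks. Under $\mu$, and given $Y_\cP$, the blocks are independent, and each of them is uniform among the matrices with its marginals.

We view a matching $M$ of the rows as a partition into pairs and singletons. Trading all pairs of $M$ has the transition matrix $P_Mg=\E_\mu[g\mid Y_M]$, which is an orthogonal projection in $L^2(\mu)$. For a single pair $\theta$, the level sets of $Y_\theta$ are the binomial neighborhoods of \cite{CK}, and we call them \emph{$\theta$-neighborhoods}. The transition matrix $P_k$ of the $k$-Curveball chain is the average of $P_M$ over all matchings of size $k$. We write $P_*=P_{\lfloor m/2\rfloor}$. These chains are irreducible because switches connect $\Omega$ \cite{Ryser}. The mixing time $\tau_k(\epsilon)$ is the least $t$ such that $P_k^t(X,\cdot)$ is within variation distance $\epsilon$ of $\mu$ for every $X\in\Omega$.

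\subsection{Relative entropy}
Let $D(\nu\|\mu)=\sum_X\nu(X)\ln(\nu(X)/\mu(X))$, and let $h(x)=-x\ln x-(1-x)\ln(1-x)$. For a function $U$ of the matrix, $D_U(\nu\|\mu)$ is the relative entropy between the distributions of $U$ under $\nu$ and under $\mu$. We put $D_{V|U}=D_{(U,V)}-D_U$. By the chain rule, this is the $\nu$-average of the relative entropy between the conditional distributions of $V$ given $U$. Omitted arguments are always $(\nu\|\mu)$. Convexity gives the following fact, for any reference distribution $\mu$:
\begin{equation}\label{eq:cond}
D_{V|U}\le D_{V|U,W}\quad\text{if $V$ and $W$ are independent under $\mu$ given $U$.}
\end{equation}

The relative entropy removed by trading the pairs of $M$ is
$$
\cE_M(\nu)=D(\nu\|\mu)-D(\nu P_M\|\mu)=D_{X|Y_M}.
$$
Let $\cE_k$ be its average over all matchings of size $k$, and let $\cE=\cE_{\lfloor m/2\rfloor}$. Adding a pair $\theta$ to $M$ increases $\cE_M$ by $D_{X_\theta|Y_{M+\theta}}$, and by (\ref{eq:cond}) this increment does not increase when $M$ grows. So $\cE_k$ is non-decreasing and concave in $k$, with $\cE_0=0$. By convexity of relative entropy,
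\begin{equation}\label{eq:step}
D(\nu P_k\|\mu)\le D(\nu\|\mu)-\cE_k(\nu)\le D(\nu\|\mu)-\frac km\,\cE(\nu).
\end{equation}

Let $f=\nu/\mu$ and $\Hel(\nu)=\E_\mu(\sqrt f-1)^2$. We apply the standard inequality $\Var_\mu\sqrt f\le D(\nu\|\mu)$ on every level set of $Y_M$ to obtain the second of the bounds
\begin{equation}\label{eq:hel}
\Hel(\nu)\le2\Var_\mu\sqrt f,\qquad \langle\sqrt f,(I-P_*)\sqrt f\rangle_\mu\le\cE(\nu).
\end{equation}
The first holds because $\E_\mu\sqrt f\le1$.

We will use two general propositions. The first passes from single columns to matrices with independent columns.

\begin{proposition}\label{prop:tensor}
Let $\pi=\pi_1\otimes\dots\otimes\pi_n$. Let $V_l$ be a function of the $l$-th coordinate, let $U_{s,l}$ be functions of $V_l$, and let $\alpha_s\ge0$. Suppose that $\sum_s\alpha_sD_{U_{s,l}}(\rho\|\pi_l)\le D_{V_l}(\rho\|\pi_l)$ for all $l$ and all distributions $\rho$. Then $U_s=(U_{s,l})_l$ and $V=(V_l)_l$ satisfy $\sum_s\alpha_sD_{U_s}(\nu\|\pi)\le D_V(\nu\|\pi)$ for all $\nu$.
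\end{proposition}
\begin{proof}
With arguments $(\nu\|\pi)$, the chain rule, the hypothesis and (\ref{eq:cond}) give
\[
D_V=\sum_lD_{V_l|V_{<l}}\ge\sum_s\alpha_s\sum_lD_{U_{s,l}|V_{<l}}\ge\sum_s\alpha_s\sum_lD_{U_{s,l}|U_{s,<l}}=\sum_s\alpha_sD_{U_s}.\qedhere
\]
\end{proof}

The second makes an additive error proportional to $\Hel(\nu)$.

\begin{proposition}\label{prop:defect}
Let $\Phi(\nu)=\sum_s\alpha_sD_{U_s}(\nu\|\mu)$, where the $\alpha_s$ are real and $\sum_s|\alpha_s|\le4$. Suppose that $\Phi(\nu)\le b+\E_\nu\beta$ for all $\nu$, with a constant $b\ge0$ and a function $\beta\ge0$. Then, for all $\nu$,
$$
\Phi(\nu)\le(2b+8L+24)\Hel(\nu)+\E_\nu\beta+4e^{-L}.
$$
\end{proposition}
\begin{proof}
Split $f=\nu/\mu$ into $f_0=\min\{f,2\}$ and $f_1=f-f_0$. This gives a mixture $\nu=(1-a)\nu_0+a\nu_1$ with $a=\E_\mu f_1$. Since $x-2\le2(\sqrt x-1)^2$, we have $a\le2\Hel(\nu)$. Since $x\ln x\le(x-1)^2+(x-1)$,
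$$
(1-a)D(\nu_0\|\mu)=\E_\mu[f_0\ln f_0]-(1-a)\ln(1-a)\le\E_\mu(f_0-1)^2\le6\Hel(\nu).
$$
The relative entropy of a mixture differs from the mixture of the relative entropies by at most $h(a)$, and $h(a)\le a\ln(e/a)\le aL+e^{-L}$. So, for every $U$,
$$
|D_U(\nu\|\mu)-aD_U(\nu_1\|\mu)|\le(6+2L)\Hel(\nu)+e^{-L}.
$$
Finally, $a\Phi(\nu_1)\le ab+\E_\nu\beta$, because $a\nu_1\le\nu$.
\end{proof}

\subsection{Tame matrices}
Several of our estimates require that no row is unusually far from the others. Let $\diam X=\max_{i,j}|X_i\triangle X_j|$.

\begin{definition}[Tame matrix]
A matrix $X\in\Omega$ is \emph{tame} if $v\ge1/L$ and $\diam X\le L^3v$.
\end{definition}

\begin{lemma}\label{lem:tame}
Let $v\ge1/L$. After any fixed number $t\ge10Lm/k$ of steps of the $k$-Curveball chain, from any starting matrix, we have $\diam X\le L^3v/2$ with probability at least $1-e^{-L}$. In particular, the same holds under $\mu$.
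\end{lemma}
\begin{proof}
Let $d_i=\|X_i-p\|_1=\sum_{l\in X_i}w_l$, where $w_l=2(1-p_l)\in[0,2]$. Then $\sum_id_i=2mv$. A trade on rows $i,j$ can be generated by pairing up the elements of $X_i\triangle X_j$ at random and flipping a fair coin for each pair. It preserves $d_i+d_j$. Given the pairing, the new difference $d_i'-d_j'$ is a sum of independent terms $\pm(w_l-w_{l'})$, whose squares add up to at most $2(d_i+d_j)$. Hence
$$
\E\, e^{\lambda_id_i'+\lambda_jd_j'}\le e^{\lambda'(d_i+d_j)},\qquad\text{where }\ \lambda'=\frac{\lambda_i+\lambda_j}2+\frac{(\lambda_i-\lambda_j)^2}4 .
$$

Fix a row $i_0$ and the sequence of matchings. Start with the vector $\lambda$ that is $1/5$ at $i_0$ and zero elsewhere. Go through the matchings backwards in time, replacing both $\lambda_i$ and $\lambda_j$ by $\lambda'$ for every traded pair. The expectation of $e^{d_{i_0}/5}$ at time $t$ is then at most $\exp(\sum_j\lambda_jd_j)$, evaluated for the final vector $\lambda$ and the starting matrix.

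All entries of $\lambda$ stay in $[0,1/5]$. Let $\bar\lambda$ be their mean and let $\Psi=\sum_j(\lambda_j-\bar\lambda)^2$. A replacement with $|\lambda_i-\lambda_j|=\delta$ increases $\sum_j\lambda_j$ by $\delta^2/2$, and decreases $\Psi$ by at least $\delta^2/2-\delta^2/5-\delta^4/8\ge\delta^2/4$. Thus we always have $\sum_j\lambda_j\le1/5+2/25$. For a random matching of size $k$, the expected sum of the values $\delta^2$ is $2k\Psi/(m-1)$. So $\E\Psi\le(1-k/2m)^t\le e^{-5L}$ at the end.

Except with probability $m^2e^{-5L}$ over the matchings, the final $\lambda_j$ are therefore all at most $2/m$, and then $\E\, e^{d_{i_0}/5}\le e^{4v}$. By Markov's inequality and a union bound, all $d_i$ are at most $20v+10L$ with probability at least $1-e^{-L}$. In that case $\diam X\le40v+20L\le L^3v/2$.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $X$ be tame and let $I$ be a uniformly random set of $s\ge4$ rows. Then $v(p_I)<v/2$ with probability at most $\exp(-s/(32L^6))$.
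\end{lemma}
\begin{proof}
By (\ref{eq:v}) we have $\E\, v(p_I)\ge(1-1/s)v\ge3v/4$, and exchanging one row of $I$ changes $v(p_I)$ by at most $L^3v/s$. Reveal $I$ one row at a time and apply Azuma's inequality.
\end{proof}

\section{The spectral gap of the Curveball chain}\label{sec:gap}
For a pair $\theta$ of rows, let $R_\theta=I-P_\theta$. Put $Q=\sum_\theta R_\theta$, so that $P_1=I-Q/\binom m2$. The kernel of $Q$ consists of the constant functions.

\begin{theorem}\label{thm:gap}
Let $|\Omega|\ge2$ and let $\lambda$ be the smallest positive eigenvalue of $Q$. Then $\lambda\ge1$, and if $v\ge1/L$ then $\lambda\ge m/L^6$. The spectral gap of $P_*$ is at least $(3+m/\lambda)^{-1}$.
\end{theorem}

The bound $\lambda\ge1$ is from \cite{FQW}. Together with (\ref{eq:hel}), the theorem gives
\begin{equation}\label{eq:poincare}
\Hel(\nu)\le\poly(L)\,\cE(\nu)\qquad\text{if $v\ge1/L$ or $m\le L^8$.}
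\end{equation}

\subsection{Three rows}
\begin{proposition}\label{prop:three}
Let $m=3$, and suppose that $n_1$ columns have sum one and $n_2$ columns have sum two. All positive eigenvalues of $Q$ exceed $7/6$, with one exception. If $n_1=n_2=2$, then $1$ is a simple eigenvalue, with eigenfunction
$$
\chi(X)=\sum_{i=1}^3(X_{i\alpha}-X_{i\alpha'})(X_{i\beta}-X_{i\beta'}),
$$
where the columns $\alpha,\alpha'$ have sum one and the columns $\beta,\beta'$ have sum two.
\end{proposition}
\begin{proof}
Call the columns with sum one \emph{light} and those with sum two \emph{heavy}. The other columns are constant and can be ignored. Since the row sums are equal, $n_1-n_2=3d$ for an integer $d$. After exchanging zeros and ones if necessary, $d\ge0$. A row with $b$ zeros in heavy columns has $b+d$ ones in light columns. We call $b$ the \emph{level} of the row.

Let $K$ be the self-adjoint operator on functions of one row given by $Kg(X_2)=\E_\mu[g(X_1)\mid X_2]$. We have $Q=3I-\Pi_1-\Pi_2-\Pi_3$, where $\Pi_i=\E_\mu[\,\cdot\mid X_i]$. The non-zero eigenvalues of $\sum_i\Pi_i$ are those of the $3\times3$ block matrix with $I$ on the diagonal and $K$ elsewhere. These are $1+2\zeta$ and $1-\zeta$, where $\zeta$ runs over the eigenvalues of $K$. Since $2-2/\sqrt6>7/6$, it suffices to show that the eigenvalues of $K$ on functions of mean zero lie in $[-1/2,1/\sqrt6]$, apart from a simple eigenvalue $1/2$ that gives $\chi$.

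Suppose that $X_2$ has level $b$, and put $x=n_2-b$ and $t=x+d$. The set $T=X_1\triangle X_3$ is determined by $X_2$. It has $x$ heavy and $x+2d$ light columns, and $X_1$ contains a uniformly random half of it. The level $y$ of $X_1$ has the hypergeometric distribution
$$
\kappa_x(y)=\binom xy\binom{x+2d}{y+d}\binom{2t}t^{-1},
$$
with mean $x/2$ and variance $x(x+2d)/(4(2t-1))$.

Let $F$ be a product of differences $X_l-X_{l'}$ of entries of a row, taken over $i$ disjoint pairs of light columns and $j$ disjoint pairs of heavy columns. Products of such differences span the eigenspaces of Johnson graphs \cite{Filmus}. So the functions $\varphi(b)F$ span all functions of a row. Here $\varphi$ is defined on the interval of levels on which $F$ is not identically zero. If $X_2$ has equal entries on one of the pairs, then $K(\varphi F)(X_2)=0$ by symmetry. Otherwise, exactly one column of each pair lies in $T$, and
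$$
K(\varphi F)(X_2)=(-1)^{i+j}F(X_2)\,\E[\varphi(y)\mathbf 1_{\mathcal F}].
$$
Here $\mathcal F$ is the event that $X_1$ contains these $i$ light columns of $T$ and none of these $j$ heavy columns of $T$. Thus $K(\varphi F)=(K_{ij}\varphi)F$ for a matrix $K_{ij}$ indexed by levels, and it remains to bound the eigenvalues of these matrices. The absolute row sums of $K_{ij}$ are the probabilities $\Pr(\mathcal F)$.

\emph{Case 1: $\max\{i,j\}\ge2$.} Then $\Pr(\mathcal F)\le(t-1)/(4t-2)\le1/4$.

\emph{Case 2: $i=j=1$.} Then $x\ge1$ and $\Pr(\mathcal F)=t/(4t-2)$. This is at most $1/3$ if $t\ge2$, and equals $1/2$ if $t=1$. If $t=1$, then $d=0$ and the next level is $y=1$, for which the value of $t$ is $n_2-1$. So $K_{11}^2$ has row sums at most $1/6$, unless $n_1=n_2=2$. In that case $K_{11}$ is the $1\times1$ matrix $(1/2)$, and $F$ is unique up to sign. This is the exception.

\emph{Case 3: $i+j\le1$.} For $i+j=1$ we have $K_{ij}=-W/2$ with a stochastic matrix $W$. For $i=j=0$, put $\rho_x(y)=\frac12\big(1+\frac{x-2y}{2t+1}\big)$. Direct substitution shows that
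$$
\kappa_{x+1}(y)=\kappa_x(y)(1-\rho_x(y))+\kappa_x(y-1)\rho_x(y-1).
$$
So $K_{00}$ acts on the differences $\varphi(b+1)-\varphi(b)$ as $-W/2$, again with $W$ stochastic, where now $x=n_2-b-1$ and $t=x+d$. The rows of $W$, and their means, are as follows.
$$
\begin{array}{c|c|c}
(i,j)&W(b,y)&\text{mean minus }x/2\\ \hline
(1,0)&2\kappa_x(y)(y+d)/(x+2d)&x/(4t-2)\\
(0,1)&2\kappa_x(y)\,y/x&(x+2d)/(4t-2)\\
(0,0)&2\kappa_x(y)\rho_x(y)&-x(x+2d)/(8t^2-2)
\end{array}
$$
For fixed $d$, each expression in the last column stays in one of the intervals $[-\frac14,0]$, $[0,\frac14]$ and $[\frac14,\frac12]$. So the mean grows by at most $3/4$ from $x$ to $x+1$. Moreover, the ratio of the row for $x+1$ to the row for $x$ is increasing in $y$. Indeed, $\kappa_{x+1}(y)/\kappa_x(y)$ is proportional to $1/((x+1-y)(x+1-y+d))$, and $\rho_x(y)$ is proportional to $3x+2d+1-2y$. The rows are therefore stochastically ordered, and a monotone coupling shows that $W$ multiplies Lipschitz constants by at most $3/4$. Hence every eigenvalue of $-W/2$ is $-1/2$ or lies in $[-3/8,3/8]$.
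\end{proof}

\subsection{Many rows}
We will see that the exception in Proposition~\ref{prop:three} only matters for matrices of a special form. Call $X$ \emph{polarized} if there are two $r$-sets $S,S'$ with $|S\triangle S'|=4$ such that fewer than $m/L^4$ rows of $X$ differ from both.

\begin{lemma}\label{lem:polar}
Let $v\ge1/L$ and $m\ge L^6$. After $\lceil10Lm\rceil+m$ steps of the Curveball chain, from any starting matrix, the matrix is polarized with probability at most $e^{-L/2}$.
\end{lemma}
\begin{proof}
Outside $S\triangle S'$, both sets must agree with the majority value of every column. So at most $3n^4$ pairs $\{S,S'\}$ can occur. Fix one, and let $Z$ be the number of rows that differ from both sets.

Suppose that $X$ is tame and $Z\le2m/L^4+2$. By (\ref{eq:v}), at least $m/L^3$ rows differ from any given set. So both $S$ and $S'$ occur at least $m/(2L^3)$ times, and one of them occurs at least $m/4$ times. A trade between a copy of $S$ and a copy of $S'$ increases $Z$ by two with probability $2/3$. Hence $Z$ increases by two with probability at least $1/(6L^3)$. It decreases, by at most two, with probability at most $2Z/m\le6/L^4$. Including the larger values of $Z$, we find that for every tame $X$ the next value $Z'$ satisfies
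$$
\E\, e^{-Z'}\le\Big(1-\frac1{10L^3}\Big)e^{-Z}+e^{-2m/L^4}.
$$
By Lemma~\ref{lem:tame}, the last $m$ steps all start from tame matrices, except with probability $me^{-L}$. Iterating the inequality shows that the expectation of the final $e^{-Z}$, restricted to this event, is at most $11L^3e^{-2m/L^4}$. The probability in the lemma is thus at most $me^{-L}+33n^4L^3e^{-m/L^4}\le e^{-L/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
For a set $J$ of three rows, let $Q_J=\sum_{\theta\subset J}R_\theta$. Then
\begin{equation}\label{eq:square}
Q^2=Q+\sum_{|J|=3}(Q_J^2-Q_J)+\sum_{\theta\cap\theta'=\emptyset}R_\theta R_{\theta'}.
\end{equation}
Projections of disjoint pairs commute, so every term of the last sum is positive semidefinite. The same holds for $Q_J^2-Q_J$, by Proposition~\ref{prop:three} applied with the rows outside $J$ fixed. This gives $\lambda\ge1$. In fact, the proposition gives more. With the other rows fixed, we have
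$$
\langle g,(Q_J^2-Q_J)g\rangle\ge\frac16\sum_{\theta\subset J}\|R_\theta(g-a\chi)\|^2,
$$
where $a\chi$ is the projection of $g$ on $\chi$ in the exceptional case, and is zero otherwise.

Fix $\theta$ and a $\theta$-neighborhood, and let $T$ be the set of columns in which the two rows differ. For a third row $z$, let $\chi_z$ be the restriction to this neighborhood of $R_\theta\chi$, for the triple $\theta+z$. Put $\chi_z=0$ if the triple is not exceptional. If $|T|\le2$ then $\chi_z=0$, because a trade can only exchange the two rows. So $\chi_z\ne0$ requires that $|T|=4$ and that row $z$ agrees with the two rows outside $T$. Row $z$ then singles out one of the three ways to split $T$ into two pairs, which we call its \emph{class}. The function $\chi_z$ is zero on that split, and is $2$ and $-2$ on the other two. Rows of different classes therefore give lines $\R\chi_z$ at an angle of $60$ degrees.

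Let $u$ be the restriction of $R_\theta g$ to the neighborhood, and let $\delta_z$ be its squared distance from $\R\chi_z$. Then $\delta_z+\delta_{z'}\ge\|u\|^2/2$, unless $z$ and $z'$ belong to a common class. The rows of one class take at most two values, which are at distance four. So if the neighborhood contains a matrix that is not polarized, then every class has at most $m-m/L^4$ rows. Averaging over all pairs $(z,z')$ then gives $\sum_z\delta_z\ge\frac14(m/L^4-2)\|u\|^2$. On each of the other neighborhoods, the norm of $R_\theta g$ is at most that of $g$. From (\ref{eq:square}) we obtain, for $m\ge L^6$,
\begin{equation}\label{eq:gain}
\|Qg\|^2\ge\frac m{48L^4}\Big(\langle g,Qg\rangle-m^2\,\E_\mu[g^2\mathbf 1_{\rm pol}]\Big),
\end{equation}
where $\mathbf 1_{\rm pol}$ is the indicator function of the polarized matrices.

Now let $v\ge1/L$, and suppose that $\lambda<m/L^6$. Then $m>L^6$. Let $g$ be an eigenfunction for $\lambda$ of norm one, and let $t=\lceil10Lm\rceil+m$. Then $P_1^tg=(1-\lambda/\binom m2)^tg$, so $g^2\le2(P_1^tg)^2\le2P_1^t(g^2)$. By reversibility and Lemma~\ref{lem:polar},
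$$
\E_\mu[g^2\mathbf 1_{\rm pol}]\le2\,\E_\mu[g^2P_1^t\mathbf 1_{\rm pol}]\le2e^{-L/2}\le\frac{\lambda}{2m^2}.
$$
Then (\ref{eq:gain}) gives $\lambda\ge m/(96L^4)$, which is a contradiction.

It remains to consider $P_*$. Let $M$ be a uniformly random maximum matching, and let $S=\sum_{\theta\in M}R_\theta$. A given pair lies in $M$ with probability $\rho\ge1/m$, and two given disjoint pairs both do so with probability at most $3\rho^2$. Hence $\E S=\rho Q$ and, by (\ref{eq:square}), $\E S^2\preceq\rho Q+3\rho^2Q^2$. Put $A=(I+3\rho Q)^{-1}$. Since $P_MS=0$, expanding $(I-P_M-SA)^*(I-P_M-SA)\succeq0$ gives
$$
I-P_M\succeq SA+AS-AS^2A.
$$
Taking expectations, we get $I-P_*\succeq\rho Q(I+3\rho Q)^{-1}$. This proves the last statement.
\end{proof}

\section{Counting half-regular matrices}\label{sec:count}
Let $\pi$ be the uniform distribution on all $m\times n$ binary matrices with column sums $c$, with no condition on the rows. The columns are independent under $\pi$. To compare $\mu$ with $\pi$, we need to estimate
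$$
B=\ln\pi(\Omega)=\ln|\Omega|-\sum_l\ln\binom m{c_l}.
$$

For $x\in[0,1]^n$ with $\sum_lx_l=r$, let $\mathcal H(x)$ be the largest entropy of a random $r$-set with inclusion probabilities $x$. This function is continuous. By convex duality,
$$
\mathcal H(x)=\inf_{y>0}\Big[\ln e_r(y)-\sum_lx_l\ln y_l\Big],
$$
where $e_r$ is the elementary symmetric polynomial of degree $r$. Put $G(x)=\mathcal H(x)-\sum_lh(x_l)$. Then
\begin{equation}\label{eq:Gbound}
-\ln(n+1)\le G(x)\le0.
\end{equation}
The upper bound is subadditivity of entropy. For the lower bound, the sequence $e_j(y)$ is log-concave, so we can rescale $y$ to make $e_r(y)$ its largest term. Then $e_r(y)\ge\prod_l(1+y_l)/(n+1)$, and $\ln(1+y_l)-x_l\ln y_l\ge h(x_l)$.

The quantity $mG(p)$ is the Bethe approximation of $B$.

\begin{theorem}[Bethe approximation]\label{thm:bethe}
For all feasible half-regular marginals, $mG(p)\le B\le0$. If $v\ge1/L$, then $B\le mG(p)+\poly(L)$.
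\end{theorem}

The proof relies on the following bound, which is proved in Appendix~\ref{app:hessian}. What matters is that it does not depend on $n$, or on how close the individual $x_l$ are to $0$ or $1$.

\begin{proposition}\label{prop:hessian}
Let $v(x)>0$. Let $\delta\in\R^n$ have sum zero, with $\delta_l=0$ whenever $x_l\in\{0,1\}$. Then the second derivative of $G$ at $x$ in direction $\delta$ has absolute value at most
$$
\frac{\|\delta\|_2^2}{v(x)}+O\left(\Big(1+\frac1{v(x)}\Big)\frac{\|\delta\|_1^2}{v(x)^2}\right).
$$
\end{proposition}

\begin{lemma}\label{lem:G}
Let $X$ be tame and let $I$ be a uniformly random set of $s\ge1$ rows. Then $|\E\,G(p_I)-G(p)|\le\poly(L)/s$.
\end{lemma}
\begin{proof}
For $s\le L^8$ this follows from (\ref{eq:Gbound}). For $s>L^8$, remove a uniformly random row $i$ from $I$. This changes $p_I$ by $\delta=(p_I-X_i)/(s-1)$. Given $I$, the vector $\delta$ has mean zero, and
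$$
\|\delta\|_1\le\frac{L^3v}{s-1},\qquad\|\delta\|_2^2\le\frac{L^3v}{(s-1)^2}.
$$
If $v(p_I)\ge v/2$, then $v(\cdot)\ge v/4$ on the segment from $p_I$ to $p_I+\delta$. By Taylor's theorem and Proposition~\ref{prop:hessian}, the expected change of $G$ is then at most $\poly(L)/s^2$ in absolute value. By Lemma~\ref{lem:sub} and (\ref{eq:Gbound}), the other sets $I$ contribute at most $L\exp(-s/(32L^6))\le\poly(L)/s^2$. Summing these changes over all sizes from $s+1$ to $m$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bethe}]
Gurvits \cite{Gurvits} proved the following; see also \cite{BLP}. Let $P$ be a real stable polynomial with non-negative coefficients, homogeneous of degree $\sum_lc_l$, and of degree $m$ in every variable. Then the coefficient of $y^c$ in $P$ is at least
$$
\prod_l\binom m{c_l}e^{-mh(c_l/m)}\cdot\inf_{y>0}\frac{P(y)}{y^c}.
$$
For $P=e_r^m$ this coefficient is $|\Omega|$, and we get $B\ge mG(p)$.

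For the upper bound, let $X$ have distribution $\mu$, and let $p_{[s]}$ be the average of its first $s$ rows. The rows $X_{s+1},\dots,X_m$ determine $p_{[s]}$. By symmetry, $p_{[s]}$ is the conditional mean of $X_s$ given these rows. The chain rule for entropy gives
$$
\ln|\Omega|\le\sum_{s=1}^m\E\,\mathcal H(p_{[s]}).
$$
Also by symmetry, column $l$ is a uniformly random $c_l$-set. The chain rule for this column alone gives the equality $\ln\binom m{c_l}=\sum_s\E\,h(p_{[s],l})$. Hence $B\le\sum_s\E\,G(p_{[s]})$. In this sum we may replace the first $s$ rows by a random set of $s$ rows. By Lemmas~\ref{lem:tame} and~\ref{lem:G},
\[
B\le mG(p)+\sum_{s=1}^m\frac{\poly(L)}s+mLe^{-L}\le mG(p)+\poly(L).\qedhere
\]
\end{proof}

We use the theorem in the following form.

\begin{corollary}\label{cor:change}
For every distribution $\nu$ on $\Omega$ and every partition $\cP$ of the rows,
$$
|D_{Y_\cP}(\nu\|\mu)-D_{Y_\cP}(\nu\|\pi)|\le mL.
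$$
If $\cP$ is a uniformly random partition into at most four blocks of given sizes, then
$$
|\E\,D_{Y_\cP}(\nu\|\mu)-\E\,D_{Y_\cP}(\nu\|\pi)|\le\poly(L)+mL\cdot\nu(X\text{ is not tame}).
$$
\end{corollary}
\begin{proof}
Let $B_I$ be the quantity $B$ for the marginals of $X_I$. The ratio of the probabilities of a value of $Y_\cP$ under $\mu$ and under $\pi$ is $\exp(\sum_{I\in\cP}B_I-B)$. So the difference of the relative entropies is $B-\E_\nu\sum_IB_I$. Both $B$ and $\sum_IB_I$ lie in $[-mL,0]$, which proves the first bound.

For the second bound, fix a tame $X$ and let $I$ be a random block of size $s$. We always have $0\le B_I-sG(p_I)\le sL$. If $v(p_I)\ge v/2$, this difference is at most $\poly(L)$, by Theorem~\ref{thm:bethe} with $2L$ in place of $L$. By Lemma~\ref{lem:sub}, its expectation is at most $\poly(L)$. Lemma~\ref{lem:G} now gives $|\E B_I-sG(p)|\le\poly(L)$. We sum over the blocks and use $|B-mG(p)|\le\poly(L)$.
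\end{proof}

\section{Entropy decay under parallel trades}\label{sec:entropy}
The main result of this section says that one global step removes a $1/\poly(L)$ fraction of the relative entropy, up to an error that is negligible once Lemma~\ref{lem:tame} applies.

\begin{theorem}\label{thm:entropy}
Let $v\ge2/L$. For every distribution $\nu$ on $\Omega$,
$$
D(\nu\|\mu)\le\poly(L)\Big(\cE(\nu)+m^2\,\nu(\diam X>L^3v/2)+m^2e^{-L}\Big).
$$
\end{theorem}

\subsection{Two levels of halving}
To \emph{halve} a set means to split it uniformly at random into two parts whose sizes differ by at most one. Halve the rows, and then halve both halves. The four quarters can be labeled $I_{00},I_{01},I_{10},I_{11}$ so that $I_{00}\cup I_{01}$ is one of the original halves and
\begin{equation}\label{eq:quarters}
|I_{00}\cup I_{01}|=|I_{00}\cup I_{10}|=\lceil m/2\rceil .
\end{equation}
Indeed, we can cut a random ordering of the rows into pieces of sizes $(s,s,s,s)$, $(s+1,s,s,s)$, $(s+1,s,s,s+1)$ or $(s+1,s+1,s+1,s)$, according to $m$ modulo $4$.

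Let $U$ and $U'$ be the column sums of $I_{00}\cup I_{01}$ and $I_{00}\cup I_{10}$, and let $V$ be the list of the column sums of all four quarters. In a single column, $U$ and $U'$ are nearly independent. The precise statement is proved in Appendix~\ref{app:column}.

\begin{proposition}\label{prop:column}
There is an absolute constant $m_0$ such that the following holds for $m\ge m_0$. Let $\pi_l$ be the uniform distribution on binary columns of length $m$ with sum $c_l$. For fixed quarters as above and every distribution $\rho$ on these columns,
$$
D_{U_l}(\rho\|\pi_l)+D_{U'_l}(\rho\|\pi_l)\le(1+2m^{-1/40})\,D_{V_l}(\rho\|\pi_l).
$$
\end{proposition}

We take $m_0$ so large that $2m_0^{-1/40}\le1/2$, and $C_0$ so large that $L\ge 2m_0$. Call a matrix \emph{bad} if it has more than $L^8$ rows and is not tame.

\begin{proposition}\label{prop:halving}
Let $\nu$ be any distribution on $\Omega$.
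\begin{enumerate}[i)]
\item If $m\ge m_0$, then, with expectations over the random quarters,
$$
\E\,D_U\le(1+8m^{-1/40})\,\E\,D_{V|U}+\poly(L)\,\cE(\nu)+8mL\,\nu(X\text{ is bad})+8e^{-L}.
$$
\item If $2\le m\le2m_0$, then $D(\nu\|\mu)\le\poly(L)\,\cE(\nu)+O(e^{-L})$.
\end{enumerate}
\end{proposition}
\begin{proof}
i) Let $\eta=2m^{-1/40}$. The two sets in (\ref{eq:quarters}) have the same distribution. So Propositions~\ref{prop:column} and~\ref{prop:tensor} give $2\,\E\,D_U(\nu\|\pi)\le(1+\eta)\,\E\,D_V(\nu\|\pi)$. Put
$$
\Phi(\nu)=2\,\E\,D_U(\nu\|\mu)-(1+\eta)\,\E\,D_V(\nu\|\mu).
$$
By Corollary~\ref{cor:change}, for all $\nu$ we have
$$
\Phi(\nu)\le4mL\qquad\text{and}\qquad\Phi(\nu)\le\poly(L)+4mL\,\nu(X\text{ is bad}).
$$
For $m\le L^8$, the second bound follows from the first. We claim that
$$
\Phi(\nu)\le\poly(L)\,\cE(\nu)+4mL\,\nu(X\text{ is bad})+4e^{-L}.
$$
If $m>L^8$ and $v<1/L$, then all matrices are bad and this follows from the first bound. Otherwise it follows from the second bound, Proposition~\ref{prop:defect} and (\ref{eq:poincare}). Now substitute $D_V=D_U+D_{V|U}$ and divide by $1-\eta\ge1/2$.

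ii) A single column has boundedly many values, and they are connected by resampling pairs of entries. On a space of bounded size with uniform reference measure, the relative entropy of a density $f$ is $O(\Var\sqrt f)$ \cite{DSC}. By connectivity, this variance is at most a constant times the average over $\theta$ of the conditional variance given $Y_\theta$. As in (\ref{eq:hel}), the conditional variance is at most the conditional relative entropy. So there is an absolute constant $a\in(0,1)$ such that a uniformly random pair $\theta$ satisfies
$$
\E\,D_{Y_\theta}(\rho\|\pi_l)\le(1-a)D(\rho\|\pi_l)
$$
for all distributions $\rho$ of one column. By Proposition~\ref{prop:tensor} and the first bound in Corollary~\ref{cor:change}, the quantity $\E\,D_{Y_\theta}-(1-a)D(\nu\|\mu)$ is at most $2mL$ for all $\nu$. By Proposition~\ref{prop:defect} and (\ref{eq:poincare}), it is at most $\poly(L)\,\cE(\nu)+4e^{-L}$. This quantity equals $aD(\nu\|\mu)-\cE_1(\nu)$, and $\cE_1\le\cE$.
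\end{proof}

\subsection{The mixing time}
\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Let $\cP_0$ be the partition with one block, and obtain $\cP_{j+1}$ by halving every block of $\cP_j$ independently. The blocks of $\cP_j$ have size $s_j=\lfloor m/2^j\rfloor$ or $\lceil m/2^j\rceil$. Let $J$ be the first level at which all blocks have size at most $2m_0$. Write $Y_j=Y_{\cP_j}$ and put
$$
\Delta_j=\E\,D_{Y_{j+1}|Y_j},\qquad\Gamma=\E\,D_{X|Y_J},
$$
with expectations over the partitions. Then $D(\nu\|\mu)=\sum_{j<J}\Delta_j+\Gamma$ and $\Delta_J\le\Gamma$. Let $\Lambda$ denote the expression in brackets in the theorem.

Fix $j<J$, and order the blocks of $\cP_j$ by their first rows. For a block $I$, let $U_I$ and $V_I$ be the column sums of its halves and of its quarters. Let $\nu_I$ be the conditional distribution of $X_I$ under $\nu$, given $Y_j$ and the values $U_{<I}$ for the earlier blocks. The corresponding conditional distribution under $\mu$ is uniform on a half-regular state space. The way in which $I$ is split is independent of $\nu_I$. So we can apply Proposition~\ref{prop:halving}\,i) to $\nu_I$, take expectations and sum over $I$. We consider the resulting terms one at a time.

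By the chain rule, the left-hand sides add up to $\Delta_j$. By (\ref{eq:cond}), the first terms on the right satisfy
$$
\E\sum_ID_{V_I|U_I,Y_j,U_{<I}}\le\E\sum_ID_{V_I|Y_{j+1},V_{<I}}=\Delta_{j+1}.
$$
For the second terms, choose independent uniformly random maximum matchings $M_I$ inside the blocks. Their union $M$ is a uniformly random matching of a fixed size. Again by (\ref{eq:cond}),
$$
\E\sum_I\cE(\nu_I)=\E\sum_ID_{X_I|Y_{M_I}(X_I),Y_j,U_{<I}}\le\E\sum_ID_{X_I|Y_M,X_{<I}}=\E\,\cE_M(\nu)\le\cE(\nu).
$$
For the third terms, note that $X_I$ is tame if $\diam X\le L^3v/2$ and $v(p_I)\ge v/2$. By Lemma~\ref{lem:sub}, the expected number of bad blocks is therefore at most $m\,\nu(\diam X>L^3v/2)+me^{-L}$. Altogether,
$$
\Delta_j\le(1+8s_j^{-1/40})\,\Delta_{j+1}+\poly(L)\,\Lambda .
$$

In the same way, we apply Proposition~\ref{prop:halving}\,ii) to the blocks of $\cP_J$, conditioning on $Y_J$ and $X_{<I}$. This gives $\Gamma\le\poly(L)\,\Lambda$. The sizes $s_j$ decrease geometrically, so $\prod_{j<J}(1+8s_j^{-1/40})=O(1)$. Since $J\le L$, we get $\Delta_j\le\poly(L)\,\Lambda$ for every $j\le J$. Summing over $j$ proves the theorem.
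\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $L=C_0(1+1/v)\ln(mn/\epsilon)$, so that $v\ge2/L$. Let $\nu_t$ be the distribution of the chain after $t$ steps. For $t\ge10Lm/k$, Lemma~\ref{lem:tame} and Theorem~\ref{thm:entropy} give $D(\nu_t\|\mu)\le L^{C_1}\cE(\nu_t)+e^{-L/2}$, with an absolute constant $C_1$. By (\ref{eq:step}),
$$
D(\nu_{t+1}\|\mu)-e^{-L/2}\le\Big(1-\frac k{mL^{C_1}}\Big)\Big(D(\nu_t\|\mu)-e^{-L/2}\Big).
$$
The relative entropy never exceeds $mn$, so it is at most $2e^{-L/2}$ after $\lceil L^{C_1+1}m/k\rceil$ further steps. By Pinsker's inequality, the variation distance is then at most $e^{-L/4}\le\epsilon$.

For the lower bound, choose $l$ with $0<p_l<1$. Row $1$ is traded with probability $2k/m$, and its partner is uniformly random. A trade replaces the row, in expectation, by the average of the two rows. So $X_{1l}-p_l$ is an eigenfunction of $P_k$ with eigenvalue $1-k/(m-1)$. The claim follows from the standard lower bound on the mixing time in terms of the relaxation time \cite[Chapter 12]{LPW}.
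\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sampler}]
If there are two different row sums, add a column with ones in the rows of smaller sum. The new marginals are half-regular, and $v$ does not decrease. Given a uniform sample for them, move the rows with a one in the new column to the prescribed positions, keeping the order within both groups of rows, and delete that column. The result is uniform for the original marginals. So we may assume that the marginals are half-regular.

To get a starting matrix, list every column index $l$ exactly $c_l$ times in succession, and deal this list cyclically to the rows. A global step can be carried out by sorting random keys, once for the matching and once for every symmetric difference. Keys of $O(\log(mn/\epsilon))$ bits make ties negligible. With rows stored as sorted lists, all these operations take nearly linear work and polylogarithmic parallel time. Theorem~\ref{thm:main} bounds the number of steps.
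\end{proof}

\begin{example}\label{ex:small}
Let $m\ge3$, $r=2$ and $c=(1,1,m-1,m-1)$, so that $v=4(m-1)/m^2$. Let $g(X)=\sum_i(X_{i1}-X_{i2})(X_{i3}-X_{i4})$. If the ones in the first two columns lie in the same row, then $g=0$, and its expectation after one step is zero. Otherwise $g=\pm2$. It then changes only if the two rows containing these ones are traded with each other, in which case its expectation becomes zero. So $P_kg=(1-k/\binom m2)g$, and $\tau_k(1/4)=\Omega(m/(kv))$.
\end{example}

\section{Conclusion}
For non-degenerate half-regular marginals, the mixing time of the $k$-Curveball chain is $m/k$ up to polylogarithmic factors. We have not tried to optimize the exponent, and the bound does not justify a particular number of steps in practice. It would be interesting to know whether $O(\log(mn))$ global steps suffice.

The theorem does not extend to arbitrary row sums. If only two rows are non-zero, then nothing happens until they are traded with each other, which takes order $m$ global steps. Our proof uses equal row sums both in the three-row estimate and in the counting argument. Row sums that differ by a bounded factor, and matrices with a forbidden diagonal, are natural next cases.

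\appendix

\section{The second derivative of the Bethe approximation}\label{app:hessian}
In this appendix we prove Proposition~\ref{prop:hessian}. We delete the coordinates with $x_l\in\{0,1\}$ and adjust $r$. We write $v_l=x_l(1-x_l)$ and $v=\sum_lv_l$. The distribution of maximum entropy gives an $r$-set $S$ a probability proportional to $\prod_{l\in S}y_l$, for a positive vector $y$. For $j\ne l$, write the covariance of the indicators of $j\in S$ and $l\in S$ as $-\omega_{jl}v_jv_l$.

\begin{lemma}\label{lem:omega}
We have $\omega_{jl}\ge1/(v+4)$, $\ \omega_{jl}=O(1/v)$ and $|\omega_{jl}-1/v|=O(1/v^2)$.
\end{lemma}
\begin{proof}
Let $\rho_{00},\rho_{01},\rho_{10},\rho_{11}$ be the joint distribution of the two indicators, and let $\rho_*=\max\{\rho_{01},\rho_{10}\}$. Let $y'$ be $y$ without the coordinates $j$ and $l$. Let $S_1,S_2$ be independent $(r-1)$-sets drawn with weights $y'$, and let $x'$ be their inclusion probabilities. Put $t=|S_1\setminus S_2|$ and $\beta=\E[1/(1+t)]$. Grouping pairs of sets by their intersection and their symmetric difference gives
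$$
\frac{\rho_{00}\rho_{11}}{\rho_{01}\rho_{10}}=\frac{e_r(y')e_{r-2}(y')}{e_{r-1}(y')^2}=\E\left[\binom{2t}{t-1}\Big/\binom{2t}t\right]=1-\beta .
$$
So the covariance is $-\gamma$, where $\gamma=\beta\rho_{01}\rho_{10}$. Since $v_jv_l=(\rho_{01}-\gamma)(\rho_{10}-\gamma)$,
\begin{equation}\label{eq:omega}
\omega_{jl}=\frac{\beta}{(1-\beta\rho_{01})(1-\beta\rho_{10})}.
\end{equation}

We need three facts about $t$ and its mean $v'=v(x')$. First, by Newton's inequalities, inclusion probabilities increase with the size of the set. So, outside $j$ and $l$, the vectors $x$ and $x'$ are at $\ell_1$-distance at most $\rho_{00}+\rho_{11}$. As $v_j,v_l\le1-\rho_*$, we get $|v-v'|\le3(1-\rho_*)$. Second, by the computation above, the covariance matrix $\Sigma$ of the indicator vector of $S_1$ is a graph Laplacian. It has trace $v'$ and diagonal entries at most $1/4$, so $\Var t=2x'^T\Sigma x'+\operatorname{tr}\Sigma^2\le2v'$. Third, given $S_2$, the variable $t$ is a sum of negatively associated indicators \cite{JP}, with mean $\frac12\|\mathbf 1_{S_2}-x'\|_1\ge v'/2$. The Chernoff bound gives $\Pr(t\le v'/4)\le e^{-v'/16}$.

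It follows that
$$
0\le\beta-\frac1{1+v'}=\frac1{(1+v')^2}\,\E\,\frac{(t-v')^2}{1+t}=O\Big(\frac1{(1+v')^2}\Big).
$$
In particular, $\omega_{jl}\ge\beta\ge1/(v+4)$. If $v$ exceeds a large constant, the other two claims follow from $\beta\le\omega_{jl}\le\beta/(1-\beta)$. If $v$ is bounded, it suffices to show that $\omega_{jl}=O(1/v)$. By (\ref{eq:omega}), $\omega_{jl}\le2/\max\{1-\beta,1-\rho_*\}$. By the Cauchy--Schwarz inequality,
$$
1-\beta\ge\frac{(\E t)^2}{\E[t(1+t)]}\ge\frac{v'}{3+v'}.
$$
Since $v\le v'+3(1-\rho_*)$, the maximum is $\Omega(v)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hessian}]
Let $W_{lj}=\omega_{jl}v_j$ for $j\ne l$, and $W_{ll}=0$. This matrix is stochastic, because the covariance matrix has row sums zero. Move $x$ in direction $\delta$, and let $z$ be the derivative of $\ln y$. The derivative of $x$ with respect to $\ln y$ is the covariance matrix, so $z_l=\delta_l/v_l+(Wz)_l$. The first derivative of $G$ is $\sum_l\delta_l\big(\ln\frac{x_l}{1-x_l}-\ln y_l\big)$. Hence the second derivative is
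$$
-\langle\delta,Wz\rangle=\frac{\|\delta\|_2^2}v-\langle\delta,\xi\rangle,\qquad\text{where }\ \xi=Wz+\frac\delta v .
$$
Using $\sum_j\delta_j=0$ and Lemma~\ref{lem:omega}, we find
$$
(\xi-W\xi)_l=\sum_{j\ne l}\Big(\omega_{jl}-\frac1v\Big)\delta_j-\frac{(W\delta)_l}v=O\Big(\frac{\|\delta\|_1}{v^2}\Big).
$$
Every entry in column $j$ of $(I+W)/2$ is at least $v_j/(2v+8)$. So this matrix multiplies the oscillation of a vector, that is, its largest minus its smallest entry, by at most $1-v/(2v+8)$. The oscillation of $\xi$ is therefore $O((1+1/v)\|\delta\|_1/v^2)$. Since $\delta$ has sum zero, $|\langle\delta,\xi\rangle|$ is at most $\|\delta\|_1$ times this oscillation.
\end{proof}

\section{Two bisections of a single column}\label{app:column}
\begin{proof}[Proof of Proposition \ref{prop:column}]
We drop the index $l$. By complementation we may assume that $c\le m/2$. Probabilities and norms refer to the uniform column. Let
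$$
w(u,u')=\frac{\Pr(U=u,\,U'=u')}{\Pr(U=u)\Pr(U'=u')},\qquad q'=m^{1/40},\qquad q=\frac{q'}{q'-1}.
$$
We first show that, for large $m$,
\begin{equation}\label{eq:w}
\|w-1\|_{q'}\le1/q'\le q-1,
\end{equation}
where this norm is taken under the product of the distributions of $U$ and $U'$.

\emph{Case 1: $c\le m^{1/3}$.} The probability of each value of $V$ is within a factor $1+O(c^2/m)$ of its probability under the multinomial distribution with four equally likely cells. Under that distribution, $U$ and $U'$ are independent. So $w=1+O(m^{-1/3})$ everywhere.

\emph{Case 2: $c>m^{1/3}$.} Let $\sigma^2=c(1-c/m)/4$, and call $u$ \emph{typical} if $|u-c/2|\le\sigma^{1.1}$. By Hoeffding's inequality, $U$ and $U'$ are typical except with probability $\exp(-\Omega(m^{1/30}))$.

A hypergeometric variable is distributed as a sum of independent Bernoulli variables \cite{Pitman}. For such a sum with standard deviation $s$, an integer at distance $zs$ from the mean, where $|z|\le s^{1/3}$, has probability
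$$
\frac1{\sqrt{2\pi}\,s}\exp\Big(-\frac{z^2}2+O\Big(\frac{1+|z|^3}s\Big)\Big)
$$
for large $s$. This follows from the uniform local limit theorem, with error $O(1/s)$ \cite{Pitman}, after an exponential tilt that moves the mean to that integer. The variable $U'$ is hypergeometric. Given $U=u$, it is a sum of two independent hypergeometric variables. For typical $u$, both distributions have mean $c/2+O(1)$ and variance $\sigma^2(1+O(\sigma^{-0.9}))$. Hence $w(u,u')=1+O(\sigma^{-0.7})=1+O(m^{-1/10})$ if $u$ and $u'$ are typical.

For the other pairs, we claim that $w\le m^{O(1)}$. Fix a column with $U=u$ and $U'=u'$. Choose a uniformly random row, let $Z$ be its entry in this column, and let $(A,A')$ be the two-bit label of its quarter. Since $\ln\binom sa=s\,h(a/s)+O(\ln m)$, the probability of this value of $V$, divided by $\Pr(U=u)\Pr(U'=u')$, is
$$
m^{O(1)}\exp\big(m\,[\,\mathrm I(Z;A)+\mathrm I(Z;A')-\mathrm I(Z;A,A')\,]\big),
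$$
where $\mathrm I$ is mutual information. The bracket equals $\mathrm I(A;A')-\mathrm I(A;A'\mid Z)$, which is at most $\mathrm I(A;A')=O(1/m)$. At most $m+1$ values of $V$ are compatible with $(u,u')$, and the claim follows. Thus
$$
\|w-1\|_{q'}\le O(m^{-1/10})+m^{O(1)}\exp\big(-\Omega(m^{1/30-1/40})\big),
$$
which proves (\ref{eq:w}).

We now use the convexity inequality $\|F\|_q^2\ge(\E F)^2+(q-1)\|F-\E F\|_q^2$, which holds for $1<q\le2$ \cite{RX}. For non-negative functions $F$ of $U$ and $F'$ of $U'$, H\"older's inequality, (\ref{eq:w}) and the Cauchy--Schwarz inequality give
$$
\E[FF']\le\E F\,\E F'+(q-1)\|F-\E F\|_q\|F'-\E F'\|_q\le\|F\|_q\|F'\|_q .
$$
Let $f$ and $f'$ be the densities of $U$ and $U'$ under $\rho$, relative to their distributions under $\pi$. Take $F=f^{1/q}$ and $F'=f'^{1/q}$, so that $\E[FF']\le1$. The variational formula for relative entropy gives
$$
\frac1q\big(D_U(\rho\|\pi)+D_{U'}(\rho\|\pi)\big)=\E_\rho\ln(FF')\le D_V(\rho\|\pi)+\ln\E[FF']\le D_V(\rho\|\pi).
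$$
Since $q\le1+2m^{-1/40}$, this completes the proof.
\end{proof}

\end{document}
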